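# The Cross-Validated Lengthscale of the Gaussian Kernel Can Grow Polynomially

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed function is observed without noise at $n$ points of $[-1,1]$, and the lengthscale of a unit-variance Gaussian kernel is fitted to the data. Pramanick and Karvonen proved lower bounds, at most of order $\sqrt{\log n}$, that have the same rates for the maximum likelihood (ML) and leave-one-out cross-validation (CV) estimators. We show how far the CV bounds can be improved. Our lower bounds hold for arbitrary points. Our upper bounds require the points to be separated by a constant multiple of $1/n$, and for such points we prove the following. For non-zero bandlimited functions the ML estimator always has order $\sqrt{\log n}$, whereas the growth exponent of the CV estimator can be any number in $[0,1/2]$ and never exceeds $1/2$. If the Fourier transform equals $\exp(-a|\omega|^\gamma)$ with $\gamma>2$, the ML and CV estimators have orders $(\log n)^{(\gamma-2)/(2\gamma)}$ and $n^{(\gamma-2)/(2\gamma)}$. Finally, there is a function for which the ML estimator converges to the largest lengthscale whose Hilbert space contains it, while the CV estimator grows at least like $\sqrt n/(\log n)^4$.

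## 1. Introduction

The predictions and error bars of a Gaussian process (GP) depend on kernel hyperparameters, which are usually fitted by maximum likelihood (ML) or leave-one-out cross-validation (CV). This article compares the two methods for the lengthscale $\ell$ of the Gaussian kernel
$$K_\ell(x,x')=\exp\Big(-\frac{(x-x')^2}{2\ell^2}\Big).$$
We work in the setting of Pramanick and Karvonen [14]. A fixed function $f\colon\mathbb R\to\mathbb R$ is evaluated on sets $X_n\subset[-1,1]$ of $n$ distinct points, and the estimators $\hat\ell_{\mathsf{ML}}$ and $\hat\ell_{\mathsf{CV}}$ are computed over $[\delta,\infty)$ for a fixed $\delta>0$. We find that the CV estimator depends not only on the smoothness of $f$ but also on its size far outside $[-1,1]$.

### 1.1. Related work

For data generated by a GP, the ML estimator of the Gaussian lengthscale is studied in [11, 15]. For deterministic data, Xu and Stein [19] analysed the scale estimator, and Karvonen and Oates [9] studied when the ML lengthscale is infinite. Bachoc [2] compared CV and ML under misspecification. Naslidnyk et al. [13] showed that the two scale estimators for Brownian motion can have different rates.

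The closest work is [14]. Let $\mathcal H_\ell$ be the reproducing kernel Hilbert space (RKHS) of $K_\ell$. That article proves three results for arbitrary points.

- If $f\in\mathcal H_\lambda$, then $\liminf\hat\ell_{\mathsf{ML}}\ge\lambda$ and $\liminf\hat\ell_{\mathsf{CV}}\ge\lambda/4$.
- If $f$ is bandlimited, both estimators are $\gtrsim\sqrt{\log n}$.
- If $|\hat f(\omega)|\le M\exp(-a|\omega|^\gamma)$ with $\gamma>2$, both are $\gtrsim(\log n)^{(\gamma-2)/(2\gamma)}$.

It gives no upper bounds. In its experiments with sums of Gaussians, both estimators approach $\sup\{\ell:f\in\mathcal H_\ell\}$.

We use the likelihood comparison method of [8, 14], Floater's determinant bounds [5], Yarotsky's interpolation error formula [20], and the test polynomials of Karvonen and Suzuki [10].

### 1.2. Our contributions

The sets $X_n$ need not be nested. We call them *separated* if, for some $\kappa>0$ and every $n$, the points of $X_n$ are at least $\kappa/n$ apart. Equispaced points are an example. A function is *bandlimited* if it is in $L^2(\mathbb R)$ and $\hat f$ has compact support. The symbols $\gtrsim$, $\lesssim$ and $\asymp$ denote bounds up to constants for all sufficiently large $n$.

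**Theorem 1.1.** *Let the sets $X_n$ be separated.*

1. *For every non-zero $f\in\mathcal H_\delta$ we have $\liminf_{n}\log\hat\ell_{\mathsf{CV}}/\log n\le1/2$. If $f$ is bandlimited, the same holds with $\limsup$.*

2. *For every $\lambda\ge\delta$ there is $f\in\mathcal H_\lambda$, lying in no $\mathcal H_\ell$ with $\ell>\lambda$, such that*
$$\hat\ell_{\mathsf{ML}}\to\lambda\qquad\text{and}\qquad\hat\ell_{\mathsf{CV}}\gtrsim\frac{\sqrt n}{(\log n)^4}.$$

3. *Every non-zero bandlimited $f$ has $\hat\ell_{\mathsf{ML}}\asymp\sqrt{\log n}$. For the CV estimator:*
   - *(a) If $f(x)=\sin(x)/x$, then $\hat\ell_{\mathsf{CV}}\asymp\sqrt{\log n}$.*
   - *(b) Let $0<q<1$. If $f$ is bandlimited and $f(x)=O(e^{-|x|^q})$, then $\hat\ell_{\mathsf{CV}}\gtrsim n^{q/(4-2q)}$. For some such $f$ we have $\hat\ell_{\mathsf{CV}}\asymp n^{q/(4-2q)}$.*
   - *(c) If $L_n>0$ is non-decreasing and $\sum_n(L_n/n)^2<\infty$, then some non-zero bandlimited $f$ has $\hat\ell_{\mathsf{CV}}\ge L_n$ for all large $n$.*

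4. *If $\hat f(\omega)=\exp(-a|\omega|^\gamma)$ with $a>0$ and $\gamma>2$, then*
$$\hat\ell_{\mathsf{ML}}\asymp(\log n)^{\frac{\gamma-2}{2\gamma}}\qquad\text{and}\qquad\hat\ell_{\mathsf{CV}}\asymp n^{\frac{\gamma-2}{2\gamma}}.$$

*All the lower bounds also hold without separation.*

By 3(a), the rate $\sqrt{\log n}$ of [14] is optimal as a statement about all bandlimited functions. For individual functions it can be improved exponentially. In 3(c) one may take $L_n\asymp\sqrt n/(\log n)^{1/2+\varepsilon}$. Hence the possible limits of $\log\hat\ell_{\mathsf{CV}}/\log n$ for non-zero bandlimited functions form exactly the interval $[0,1/2]$. Part 2 shows that the convergence of the CV estimator seen in the experiments of [14] is not a general fact.

The mechanism is as follows. Functions in $\mathcal H_\ell$ satisfy $|f(x+\mathrm iy)|\le C\exp(y^2/\ell^2)$. The ML estimator enforces such an inequality, up to a power of $n$, on a whole disc (Proposition 3.7). For the CV estimator to be at least of order $\ell$, it suffices that the inequality hold on the single circle of radius $\ell\sqrt{n-1}$ (Theorem 3.1).

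## 2. Setting and preliminaries

Throughout, $0\ne f\in\mathcal H_\delta$ and $N=n-1$. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or $\ell$, but may depend on $f$, $\delta$ and $\kappa$.

### 2.1. Gaussian processes

Let $\mu_\ell(\cdot\mid X)$ and $V_\ell(\cdot\mid X)$ be the mean and variance of $\mathcal{GP}(0,K_\ell)$ conditioned on the values of $f$ on $X$. With $X_n^i=X_n\setminus\{x_i\}$, put
$$Z_i=\frac{f(x_i)-\mu_\ell(x_i\mid X_n^i)}{V_\ell(x_i\mid X_n^i)^{1/2}},\qquad D(\ell)=\sum_{i=1}^nZ_i^2 .$$
Write $\|\cdot\|_\ell$ for the norm of $\mathcal H_\ell$. The estimators are any minimisers over $[\delta,\infty)$ of
$$\mathcal L_{\mathsf{ML}}(\ell)=\|\mu_\ell(\cdot\mid X_n)\|_\ell^2+\log\det K_\ell(X_n),\qquad \mathcal L_{\mathsf{CV}}(\ell)=D(\ell)+\sum_{i=1}^n\log V_\ell(x_i\mid X_n^i).$$
An estimator equals $\infty$ if there is no minimiser.

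We call $\ell\ge\delta$ *admissible* if $\mathcal L_{\mathsf{CV}}(\ell)\le\mathcal L_{\mathsf{CV}}(\delta)$. If all admissible lengthscales are at most $L$, then a minimiser exists by continuity and $\hat\ell_{\mathsf{CV}}\le L$.

### 2.2. Reproducing kernel Hilbert spaces

With the unitary Fourier transform,
$$\|f\|_\ell^2=\frac1{\sqrt{2\pi}\,\ell}\int|\hat f(\omega)|^2e^{\ell^2\omega^2/2}\,d\omega.\tag{2.1}$$
Fix a centre $x_0$, which is $0$ unless we say otherwise. Write
$$g(z)=f(x_0+\ell z)e^{z^2/2}=\sum_{k\ge0}a_k\frac{z^k}{\sqrt{k!}},\qquad z_j=\frac{x_j-x_0}{\ell}.\tag{2.2}$$
The map $f\mapsto g$ is an isometry of $\mathcal H_\ell$ onto the Fock space, which has norm $\|g\|^2=\sum_k a_k^2$ and kernel $e^{zz'}$ [17]. In particular, $f$ is entire and
$$|f(x+\mathrm iy)|\le\|f\|_\ell\,e^{y^2/\ell^2}.\tag{2.3}$$
Let $T(r)=\log\max_{|z|=r}|f(z)|$. The order $\rho$ of $f$ is at most $2$ by (2.3). It is at least $1$ by the Phragmén–Lindelöf principle, since $f$ is non-constant and bounded on $\mathbb R$.

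Under (2.2), the posterior mean becomes the exponential sum $s(z)=\sum_j\nu_je^{zz_j}$ that interpolates $g$ at $z_1,\dots,z_n$. Let $v_i$ be the leave-one-out variance at $z_i$ for the kernel $e^{zz'}$. The transformation multiplies each residual and its standard deviation by the same factor, so it leaves $Z_i$ unchanged. We regard $Z_i=Z_i(g)$ as a linear functional. The leave-one-out formula [16, Section 5.4.2] and the standard RKHS error bound give
$$Z_i(g)=\nu_i\sqrt{v_i},\qquad|Z_i(g)|\le\|g\|.\tag{2.4}$$

### 2.3. Bounds and equivalences

**Lemma 2.1.** *Let $n\ge2$.*

*(a) For every $\ell\ge\delta$ we have $\hat\ell_{\mathsf{CV}}\ge\ell\exp(-2/\delta^2-D(\ell)/n^2)$.*

*(b) If $\ell\ge1$ is admissible, then $D(\ell)\le Cn^2\ell^2$.*

*Proof.* Let $Y\subset[-1,1]$ have $m$ points and Vandermonde determinant $\Delta(Y)$. By [5, Corollary 1], in the form used in [14],
$$e^{-m/\ell^2}\le\frac{\ell^{m(m-1)}\prod_{k<m}k!}{\Delta(Y)^2}\det K_\ell(Y)\le1.\tag{2.5}$$
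Since $V_\ell(x_i\mid X_n^i)=\det K_\ell(X_n)/\det K_\ell(X_n^i)$, there is a number $A(X_n)$, independent of $\ell$, such that
$$\big|\mathcal L_{\mathsf{CV}}(\ell)-D(\ell)+2nN\log\ell-A(X_n)\big|\le n^2/\delta^2 .$$
Part (a) follows from $\mathcal L_{\mathsf{CV}}(\hat\ell_{\mathsf{CV}})\le\mathcal L_{\mathsf{CV}}(\ell)$, $D\ge0$ and $2nN\ge n^2$. For admissible $\ell$ we get $D(\ell)\le D(\delta)+2nN\log(\ell/\delta)+2n^2/\delta^2$. As $D(\delta)\le n\|f\|_\delta^2$, this gives (b). ∎

Let $w_i(z)=\prod_{j\ne i}(z-z_j)$, and let $\partial$ denote differentiation.

**Lemma 2.2.** *If $|z_j|\le\varepsilon$ for all $j$, then*
$$|w_i(z_i)|\le\sqrt{v_i}\,\|w_i\|,\qquad\|w_i\|\le\sqrt{N!}\,e^{\varepsilon\sqrt N},\tag{2.6}$$
*and every smooth real function $g$ satisfies*
$$|Z_i(g)|\le\frac{e^{2\varepsilon^2+\varepsilon\sqrt N}}{\sqrt{N!}}\max_{\xi\in[-\varepsilon,\varepsilon]}|w_i(\partial)g(\xi)|.\tag{2.7}$$

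*Proof.* The first inequality is $|Z_i(w_i)|\le\|w_i\|$. For the second,
$$\|w_i\|\le\sum_p\binom Np\varepsilon^p\sqrt{(N-p)!}\le\sqrt{N!}\sum_p\frac{(\varepsilon\sqrt N)^p}{p!}.$$
By [20, Theorem 1 and Lemma 3], interpolation of $g$ at $\{z_j\}_{j\ne i}$ by $\{e^{zz_j}\}_{j\ne i}$ has error at $z_i$ at most
$$e^{2\varepsilon^2}\,\frac{|w_i(z_i)|}{N!}\max_{[-\varepsilon,\varepsilon]}|w_i(\partial)g|.$$
Divide by $\sqrt{v_i}$ and use (2.6). ∎

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials and $\psi_k=\mathrm{He}_k/\sqrt{k!}$. Their generating function gives
$$a_k=\frac{\mathrm i^k}{\sqrt{2\pi}}\int\hat f(\omega)e^{\mathrm i\omega x_0}\psi_k(\ell\omega)\,d\omega.\tag{2.8}$$
We use the following standard facts [18]. The zeros of $\mathrm{He}_k$ are symmetric and lie in $[-2\sqrt k,2\sqrt k]$, so $|\mathrm{He}_k(t)|\ge(|t|/2)^k$ for $|t|\ge4\sqrt k$. Moreover,
$$t\psi_k=\sqrt{k+1}\,\psi_{k+1}+\sqrt k\,\psi_{k-1},\qquad\psi_k'=\sqrt k\,\psi_{k-1}.\tag{2.9}$$
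We also use the inequality $m!/(m-j)!\ge(m/e)^j$ for $0\le j\le m$.

**Lemma 2.3.** *Let $m\ge1$, $t\in\mathbb R$ and $\Gamma=C(1+|t|/\sqrt m)$, where $C$ is a large absolute constant.*

*(a) For all $k$ we have $|\psi_k(t)|\le\Gamma^{|k-m|}\max\{|\psi_m(t)|,|\psi_{m+1}(t)|\}$. If $k-m$ is even, the same holds with $\psi_{m+2}$ in place of $\psi_{m+1}$.*

*(b) We have $\max_{|k-m|\le1}|\psi_k(t)|\ge(2m+2)^{-1/2}\,2^{\min\{m,\lfloor t^2/16\rfloor\}}$.*

*Proof.* By (2.9), each forward step beyond $m$ multiplies the maximum of two consecutive terms by at most $1+|t|/\sqrt m$. A backward step at $k\le m$ multiplies it by at most $\sqrt{m/k}\,(\sqrt2+|t|/\sqrt m)$. The factors $\sqrt{m/k}$ from $j$ steps have product at most $e^{j/2}$. This proves the first claim in (a). The second follows in the same way from
$$t^2\psi_k=\sqrt{(k+1)(k+2)}\,\psi_{k+2}+(2k+1)\psi_k+\sqrt{k(k-1)}\,\psi_{k-2}.$$
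For (b), the Christoffel–Darboux formula reads
$$\sum_{k\le m}\psi_k^2=(m+1)\psi_m^2-\sqrt{m(m+1)}\,\psi_{m-1}\psi_{m+1},$$
and $|\psi_k(t)|\ge(2\sqrt k)^k/\sqrt{k!}\ge2^k$ for $k\le t^2/16$. ∎

Two of our examples use Ingham's function [7],
$$\varphi(z)=\prod_{k\ge1}\frac{\sin(\alpha_kz)}{\alpha_kz},\qquad\alpha_k=\frac{c}{k\log^2(k+1)},\qquad\sum_k\alpha_k=1.$$
It is even, $\hat\varphi$ is supported in $[-1,1]$, and $\varphi(\mathrm iy)\ge1$ for real $y$. The $k$th factor has modulus at most $e^{\alpha_k|\operatorname{Im}z|}\min\{1,1/(\alpha_k|z|)\}$. Counting the $k$ with $\alpha_k|z|\ge e$ gives
$$|\varphi(z)|\le C\exp\Big(|\operatorname{Im}z|-\frac{c|z|}{\log^2(e+|z|)}\Big).\tag{2.10}$$

## 3. Main results

We first prove general lower and upper bounds, and then apply them to three classes of functions.

**Theorem 3.1.** *Let $n\ge5$ and $\ell\ge\max\{16,\delta\}$. Suppose that*
$$|f(x+\mathrm iy)|\le Me^{y^2/\ell^2}\qquad\text{whenever }|x+\mathrm iy|=\ell\sqrt N.\tag{3.1}$$
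*Then $\hat\ell_{\mathsf{CV}}\ge\ell\exp(-2/\delta^2-CM^2)$ for every $X_n$, where $C$ is an absolute constant.*

*Proof.* By Lemma 2.1(a), it suffices to prove that $|Z_i(g)|\le CM\sqrt N$. Condition (3.1) says that $|g|\le Me^{N/2}$ on $|z|=\sqrt N$. The Taylor coefficients of $g$ therefore satisfy $|g_k|\le Me^{N/2}N^{-k/2}$.

Write $g=g^\flat+g^\sharp$, where $g^\flat$ contains the terms with $|k-N|\le\sqrt N$. For these $k$ we have $k!\,N^{-k}\le C\,N!\,N^{-N}$. Stirling's formula and (2.4) give
$$Z_i(g^\flat)^2\le\|g^\flat\|^2\le M^2e^N\sum_{|k-N|\le\sqrt N}k!\,N^{-k}\le CM^2N.$$

For $g^\sharp$ we use (2.7) with $\varepsilon=1/\ell$. The coefficient of $\partial^{N-p}$ in $w_i(\partial)$ has modulus at most $\binom Np\varepsilon^p$. Writing $k=N-p+j$, we get for $|\xi|\le\varepsilon$ that
$$|w_i(\partial)g^\sharp(\xi)|\le Me^{N/2}\sum_{\substack{0\le p\le N,\ j\ge0\\|j-p|>\sqrt N}}\binom Np\frac{(N-p+j)!}{j!}\,\varepsilon^{p+j}N^{-(N-p+j)/2}.$$
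In this sum $2^{p+j-\sqrt N}\ge1$ and $\binom Np\frac{(N-p+j)!}{j!}\le\frac{N!}{p!}\binom{N+j}j$. Hence the sum is at most
$$N!\,N^{-N/2}\,2^{-\sqrt N}e^{2\varepsilon\sqrt N}\Big(1-\frac{2\varepsilon}{\sqrt N}\Big)^{-N-1}\le N!\,N^{-N/2}\,2^{-\sqrt N}e^{10\varepsilon\sqrt N}.$$
Since $11\varepsilon<\log2$, (2.7) yields $|Z_i(g^\sharp)|\le CM(e^NN!\,N^{-N})^{1/2}\le CMN^{1/4}$. ∎

Condition (3.1) holds if $f$ is small on two real intervals.

**Lemma 3.2.** *Let $H>0$. Suppose that $\|f\|_{2\ell}\le e^H$, and that $|f(x)|\le e^{-10H}$ for all real $x$ with $\big||x|-\ell\sqrt N\big|\le6\ell\sqrt H$. Then (3.1) holds with $M=1$.*

*Proof.* Put $Y=2\ell\sqrt H$ and let $x+\mathrm iy$ lie on the circle. If $|y|\ge Y$, then (2.3) gives $\log|f(x+\mathrm iy)|\le H+y^2/(4\ell^2)\le y^2/\ell^2$.

If $|y|<Y$, consider the upper or lower half-disc of centre $x$ and radius $2Y$ that contains $x+\mathrm iy$. We have $\log|f|\le5H$ on the half-disc and $\log|f|\le-10H$ on its diameter. The harmonic measure of the diameter at $x+\mathrm iy$ is at least $1-\frac4\pi\arctan\frac12>\frac13$. The two-constants theorem gives $\log|f(x+\mathrm iy)|\le0$. ∎

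**Corollary 3.3.** *Suppose that $|\hat f(\omega)|\le Me^{-a|\omega|^\gamma}$ with $a>0$ and $\gamma>2$, and put $p=2\gamma/(\gamma-2)$. Alternatively, suppose that $f$ is bandlimited, and put $p=2$. If $f(x)=O(e^{-b|x|^q})$ on $\mathbb R$, with $b>0$ and $0<q\le2p/(p+2)$, then for arbitrary $X_n$*
$$\hat\ell_{\mathsf{CV}}\gtrsim n^{q/(2p-2q)}.$$

*Proof.* By (2.1), $\|f\|_{2\ell}\le e^H$ with $H=C_1\ell^p$ for all $\ell\ge1$. Take $\ell=\eta N^{q/(2p-2q)}$ with $\eta>0$ small. The restriction on $q$ gives $H\le C_1\eta^pN\le N/144$. The intervals in Lemma 3.2 therefore lie in $|x|\ge\ell\sqrt N/2$. Since $(\ell\sqrt N)^q=\eta^{q-p}\ell^p$, we have $|f|\le e^{-10H}$ there when $\eta$ is small and $n$ is large. Apply Theorem 3.1. ∎

We turn to upper bounds. Put $G(x)=g(x/\ell)=f(x)e^{x^2/(2\ell^2)}$ and $S(x)=s(x/\ell)$, so that $G=S$ on $X_n$.

**Lemma 3.4.** *If the $X_n$ are separated and $\ell\ge1$ is admissible, then for all $m\ge0$ and $z\in\mathbb C$*
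$$|S^{(m)}(z)|\le e^{Cn+|z|}\,n^{n/2}\,\ell^{\,n-2m}.$$

*Proof.* List the points in increasing order. Then
$$\prod_{j\ne i}|x_i-x_j|\ge(\kappa/n)^N(i-1)!\,(n-i)!\ge e^{-Cn},$$
so $|w_i(z_i)|\ge e^{-Cn}\ell^{-N}$. By (2.4), (2.6) and Lemma 2.1(b),
$$|\nu_i|\le\frac{|Z_i|\,\|w_i\|}{|w_i(z_i)|}\le e^{Cn}n^{n/2}\ell^n.$$
Now differentiate $S(z)=\sum_i\nu_ie^{zx_i/\ell^2}$. ∎

Thus a large admissible $\ell$ creates a long run of tiny coefficients in the Newton series of $G$. The next proof rules out such runs. It adapts the classical argument for Ostrowski gaps, at radii chosen in the manner of Pólya peaks.

**Theorem 3.5.** *Let the $X_n$ be separated, let $f$ have order $\rho$, and let $\beta>1/\rho-1/2$. Then for infinitely many $n$ no $\ell\ge n^\beta$ is admissible, so that $\hat\ell_{\mathsf{CV}}\le n^\beta$. If $f$ is bandlimited, then $\rho=1$ and this holds for all large $n$.*

*Proof.* Fix $\alpha\in(1/\rho,\beta+1/2)$ and $\eta\in(0,1/8)$ with $\alpha-\beta-1/2+(4\beta+2)\eta<0$.

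*Step 1: choice of radii.* We find $n\to\infty$ and $r\to\infty$ such that $r\le n^\alpha$ and, for every fixed $t>0$,
$$T(tr)\le T(r)+(1-\eta)n\,\frac{t^3-1}3+o(n).\tag{3.2}$$
Suppose first that $f$ is bandlimited, with exact exponential type $R>0$. By the Ahlfors–Heins theorem [4, Section 7.2], $r^{-1}\log|f(re^{\mathrm i\vartheta})|\to R\sin\vartheta$ for almost every $\vartheta\in(0,\pi)$. Hence $T(r)=Rr+o(r)$. Since $t-1\le(t^3-1)/3$, the radius $r=(1-\eta)n/R$ works for all large $n$.

In general, fix a small $\varepsilon>0$ and take a large $r_0$ with $T(r_0)\ge r_0^{\rho-\varepsilon}$. Put $m(r)=r_0^{\rho-\varepsilon}(r/r_0)^3$, and let $r$ maximise $T(r)-m(r)/3$. Maximality gives (3.2) with $n=\lceil m(r)/(1-\eta)\rceil$. It also gives $T(r)\ge\frac23r_0^{\rho-\varepsilon}$. As $T(r)\le\frac23r^{\rho+\varepsilon}$ for large $r$, we get $r\ge r_0^{1-2\varepsilon}$. Treating $r\ge r_0$ and $r<r_0$ separately, we obtain $m(r)\ge r^{\rho-7\varepsilon}$. So $r\le n^\alpha$ if $\varepsilon$ is small.

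*Step 2: the contradiction.* Suppose that some $\ell\ge n^\beta$ is admissible for infinitely many of these $n$. On $|z|\le2r$ we have $\log|G|=\log|f|+O(r^2/\ell^2)=\log|f|+o(n)$. Put $\pi_k(z)=\prod_{j\le k}(z-x_j)$ and $k_0=\lceil(1-2\eta)n\rceil$. Newton's formula gives
$$G=P+\sum_{k=k_0}^{N}G[x_1,\dots,x_{k+1}]\,\pi_k+E,$$
where $P$ is the polynomial interpolant at $x_1,\dots,x_{k_0}$ and $E$ is the error of interpolation on $X_n$.

The divided differences of $G$ equal those of $S$, so the $k$th is at most $\max_{[-1,1]}|S^{(k)}|/k!$. By Lemma 3.4, on $|z|=r$ the middle sum has modulus at most
$$e^{Cn}\,n^{n[1/2-\beta(1-4\eta)-(1-2\eta)+\alpha]}\le n^{-cn}.$$
Fix a small $\sigma>0$. For $|z|=r$, Hermite's formulae read
$$P(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=re^{-\sigma}}\frac{G(\zeta)\,\pi_{k_0}(z)}{\pi_{k_0}(\zeta)(z-\zeta)}\,d\zeta,\qquad E(z)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=re^{\sigma}}\frac{G(\zeta)\,\pi_n(z)}{\pi_n(\zeta)(\zeta-z)}\,d\zeta.$$
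The two quotients of polynomials have moduli $e^{\sigma(1-2\eta)n+o(n)}$ and $e^{-\sigma n+o(n)}$. By (3.2), both $\log|P|$ and $\log|E|$ are at most
$$T(r)-\eta\sigma n+O(\sigma^2n)+o(n)\le T(r)-cn.$$
Therefore $e^{T(r)-o(n)}\le2e^{T(r)-cn}+n^{-cn}$. This is impossible because $T(r)\ge0$ for large $r$. ∎

Since $\rho\ge1$, this proves part 1 of Theorem 1.1.

**Remark 3.6.** Upper bounds need some assumption on the points. Let $f$ be even, let $n$ be even, and fix any $\ell\ge\delta$. As $X_n$ shrinks to $0$, the right side of (2.7) tends to $|g^{(N)}(0)|/\sqrt{N!}=0$. By Lemma 2.1(a), clustering the points makes $\hat\ell_{\mathsf{CV}}$ as large as we please.

For comparison, we record an upper bound for the ML estimator.

**Proposition 3.7.** *Let the $X_n$ be separated. For all large $n$, $\hat\ell_{\mathsf{ML}}$ is finite and*
$$\log|f(x+\mathrm iy)|\le y^2/\hat\ell_{\mathsf{ML}}^{\,2}+3\log n\qquad\text{whenever }|x+\mathrm iy|\le\delta\sqrt n/4 .$$
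*In particular, if $T(r)\ge cr^\rho$ for all large $r$, then $\hat\ell_{\mathsf{ML}}\lesssim(\log n)^{1/\rho-1/2}$.*

*Proof.* Suppose that $\mathcal L_{\mathsf{ML}}(\ell)\le\mathcal L_{\mathsf{ML}}(\delta)$, and put $\mu=\mu_\ell(\cdot\mid X_n)$. By (2.5),
$$\|\mu\|_\ell^2\le\|f\|_\delta^2+n^2\log(\ell/\delta)+n/\delta^2.$$
The interval $[-1,1]$ splits into finitely many pieces on which $f$ is strictly monotone. One piece contains a fixed proportion of the points, so separation gives $i,j$ with $|f(x_i)-f(x_j)|\ge c$. The reproducing property gives $|\mu(x_i)-\mu(x_j)|\le2\|\mu\|_\ell/\ell$. For large $n$ it follows that $\ell\le n^2$ and $\|\mu\|_\ell\le n^2$. In particular, a minimiser exists.

By (2.1), $\|f-\mu\|_\delta\le Cn^3$. Let $r=\delta\sqrt n/4$. Divide $f-\mu$ by $\prod_j(z-x_j)$ and apply the maximum principle on $|z|\le3r$. With (2.3), this gives for $|z|\le r$
$$|f(z)-\mu(z)|\le\Big(\frac{r+1}{3r-1}\Big)^nCn^3e^{9n/16}\le1.$$
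Now (2.3), applied to $\mu$, proves the first claim. For the second, choose a circle of radius $C(\log n)^{1/\rho}$ on which $\max\log|f|\ge4\log n$. ∎

For bandlimited $f$ we have $T(r)\sim Rr$. Together with the lower bound of [14], the proposition gives $\hat\ell_{\mathsf{ML}}\asymp\sqrt{\log n}$.

### 3.1. Functions in $\mathcal H_\lambda$

We place wave packets of increasing frequency between the circles $|z|=2^k$.

**Theorem 3.8.** *Let $\lambda\ge\delta$, $t_j=3\cdot2^{j-1}$ and*
$$f(x)=\sum_{j\ge1}2^{-j}e^{-\lambda^2(2j+1)^2/4}\cos\big(2j(x-t_j)\big)\,\varphi(x-t_j).$$
*Then $f\in\mathcal H_\ell$ if and only if $\ell\le\lambda$. For arbitrary $X_n$ we have $\hat\ell_{\mathsf{CV}}\gtrsim\sqrt n/(\log n)^4$. For separated $X_n$ we have $\hat\ell_{\mathsf{ML}}\to\lambda$.*

*Proof.* The function $\cos(2j(x-t_j))\varphi(x-t_j)$ has spectrum in $2j-1\le|\omega|\le2j+1$, and its $L^2$-norm does not depend on $j$. The first claim follows from (2.1).

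Let $z=x+\mathrm iy$ with $|z|=2^k$ and $k\ge6$, and put $J=\max\{j,k\}$. Then $2^J/4\le|z-t_j|\le3\cdot2^J$. By (2.10), the $j$th term of $f(z)$ has modulus at most
$$C2^{-j}\exp\Big((2j+1)|y|-\frac{c2^J}{J^2}\Big)\le C2^{-j}\exp\Big(\frac{y^2}{\ell^2}+\frac{9J^2\ell^2}4-\frac{c2^J}{J^2}\Big).$$
Put $c_1=4c/9$. The sequence $2^J/J^4$ increases for $J\ge6$. Hence $|f(z)|\le Ce^{y^2/\ell^2}$ on $|z|=2^k$ whenever $\ell^2\le c_12^k/k^4$. Take the largest $k$ with $2^kk^4\le c_1N$, and put $\ell=2^k/\sqrt N$. Then (3.1) holds with $M=C$, and $\ell\gtrsim\sqrt n/(\log n)^4$. Theorem 3.1 gives the second claim.

For the third, take the largest $j$ with $t_j\le\delta\sqrt n/8$, so that $j\asymp\log n$. Put $z=t_j+\mathrm i\lambda^2j$. The $j$th term of $f(z)$ is at least
$$2^{-j}e^{-\lambda^2(2j+1)^2/4}\cosh(2\lambda^2j^2)=e^{\lambda^2j^2-O(j)}.$$
For $i\ne j$ and $J=\max\{i,j\}$, the $i$th term has modulus at most $C2^{-i}\exp(3\lambda^2J^2-c2^J/J^2)\le C2^{-i}$. Proposition 3.7 gives
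$$\lambda^2j^2\le\lambda^4j^2/\hat\ell_{\mathsf{ML}}^{\,2}+O(j),$$
so $\limsup\hat\ell_{\mathsf{ML}}\le\lambda$. The matching lower bound is proved in [14]. ∎

### 3.2. Bandlimited functions

We begin with the fastest growth.

**Theorem 3.9.** *Let $L_n>0$ be non-decreasing with $\sum_n(L_n/n)^2<\infty$. There is a non-zero bandlimited $f$ such that $\hat\ell_{\mathsf{CV}}\ge L_n$ for all large $n$ and all $X_n$.*

*Proof.* We may assume $L_n\ge\max\{16,\delta\}$. Put $\lambda_j=L_{2^{j+1}}$, $r_j=2^{(j+1)/2}\lambda_j$ and
$$\Omega(x)=\sup_{j\ge1}\big(32\lambda_j^2-\big||x|-r_j\big|\big)_+ .$$
By monotonicity, $\sum_j2^{-j}\lambda_j^2<\infty$. In particular $\lambda_j^2/r_j\to0$, so $\Omega$ is finite and Lipschitz, and
$$\int\frac{\Omega(x)}{1+x^2}\,dx\le C+C\sum_j\frac{\lambda_j^4}{r_j^2}<\infty .$$
The Beurling–Malliavin multiplier theorem [3, 12] applies to every non-negative Lipschitz $\Omega$ for which this integral is finite. It gives a non-zero $f\in L^2(\mathbb R)$ with spectrum in $[-1,1]$ and $|f|\le e^{-\Omega}$. Taking its real or imaginary part and scaling, we may assume that $f$ is real and $\|f\|_{L^2}\le1$.

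For $2^j\le N<2^{j+1}$, put $\ell=r_j/\sqrt N$. Then $L_n\le\lambda_j\le\ell\le\sqrt2\,\lambda_j$. By (2.1), $\|f\|_{2\ell}\le e^{\ell^2}$. Moreover, $\Omega(x)\ge20\lambda_j^2\ge10\ell^2$ when $\big||x|-r_j\big|\le6\ell^2$. Lemma 3.2 with $H=\ell^2$ and Theorem 3.1 give $\hat\ell_{\mathsf{CV}}\ge cL_n$, where $c$ depends only on $\delta$. Finally, apply this result to $L_n/c$. ∎

The factor $e^{Cn}$ in Lemma 3.4 is too crude for slower rates, so we need a finer estimate. For the rest of this subsection, the centre $x_0$ in (2.2) is the mean of the points of $X_n$.

**Lemma 3.10.** *Let the $X_n$ be separated, let $f$ be bandlimited, and let $n$ be large. If $\ell\in[360,n]$ is admissible, $1\le d\le n/2$ and $m=n-d$, then*
$$|a_m|\le\max\Big\{n^{6d},\ \sup_{|k-m|\ge d}(180/\ell)^{|k-m|}|a_k|\Big\}.$$

*Proof.* Put $\varepsilon=2/\ell$ and $B=\ell/180$. Call $m$ a *peak* if $|a_k|\le B^{|k-m|}|a_m|$ for all $k$. It suffices to prove that
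$$|a_m|\le n^{3(n-m)}\qquad\text{for every peak }m\in\{1,\dots,N\}.\tag{3.3}$$
Indeed, given $m=n-d$, let $k=m'$ maximise $B^{-|k-m|}|a_k|$. If $|m'-m|\ge d$, we are done. Otherwise $m'$ is a peak with $0<n-m'<2d$, and $|a_m|\le|a_{m'}|$.

*Step 1: symmetric functions.* Let $y_1,\dots,y_p\in[-\varepsilon,\varepsilon]$ with $|\sum_j y_j|\le\varepsilon$. For $|t|=1/(2\varepsilon\sqrt p)$ we have $|\sum_j\log(1-ty_j)|\le3/4$. By Cauchy's estimate, the elementary and complete symmetric functions of the $y_j$ satisfy
$$|e_j|,\ |h_j|\le(5\varepsilon\sqrt p)^j.\tag{3.4}$$
The nodes $z_j\in[-\varepsilon,\varepsilon]$ sum to zero. We can therefore order them so that all partial sums lie in $[-\varepsilon,\varepsilon]$. Then (3.4) applies to the roots of $W_p(z)=\prod_{j\le p}(z-z_j)$. It also applies to the roots of $w_i$, which gives $\|w_i\|\le\sqrt{N!}\sum_{j\ge0}(9\varepsilon)^j\le2\sqrt{N!}$.

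*Step 2: two linear relations.* Write $s=\sum_kb_kz^k/\sqrt{k!}$. For $1\le p\le\min\{k,n\}$,
$$\frac{\langle s,z^{k-p}W_p\rangle}{\sqrt{k!}}=b_k+\sum_{j=1}^p(-1)^je_j(z_1,\dots,z_p)\sqrt{\frac{(k-j)!}{k!}}\;b_{k-j}.\tag{3.5}$$
The left side vanishes when $p=n$, because $\langle s,F\rangle=\sum_i\nu_iF(z_i)$. For $k\le N$, the divided difference of $g-s$ at $z_1,\dots,z_{k+1}$ vanishes, so
$$0=a_k-b_k+\sum_{j\ge1}h_j(z_1,\dots,z_{k+1})\sqrt{\frac{k!}{(k+j)!}}\;(a_{k+j}-b_{k+j}).\tag{3.6}$$
By (3.4), the $j$th coefficient in either sum has modulus at most $(9\varepsilon)^j=(10B)^{-j}$.

*Step 3: absorption.* Let $m$ be a peak as in (3.3), and put $\|b\|_*=\sup_kB^{-|k-m|}|b_k|<\infty$. Then $\|a\|_*=|a_m|$. Relations (3.5) and (3.6) give
$$B^{-|k-m|}|b_k|\le\tfrac19\|b\|_*\quad(k\ge n),\qquad B^{-|k-m|}|a_k-b_k|\le\tfrac19\big(\|a\|_*+\|b\|_*\big)\quad(k\le N).$$
Hence $\|b\|_*\le\frac54|a_m|$ and $|a_m-b_m|\le\frac14|a_m|$. Now (3.5) with $k=p=m$ yields
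$$|a_m|\le\frac{2|\langle s,W_m\rangle|}{\sqrt{m!}}\le\frac2{\sqrt{m!}}\sum_{i>m}|\nu_iW_m(z_i)|.$$
Separation gives $|W_m(z_i)|\le(n\ell/\kappa)^{N-m}|w_i(z_i)|$. By (2.4), (2.6) and Step 1, $|\nu_iw_i(z_i)|\le2\sqrt{N!}\,|Z_i|$. Therefore
$$|a_m|\le4\,(n^{3/2}\ell/\kappa)^{N-m}\sqrt{nD(\ell)}.$$
Since $\ell\le n$, Lemma 2.1(b) gives (3.3) for large $n$. ∎

By Theorem 3.5, we only need to consider $\ell=O(n^{2/3})$. For such $\ell\ge1$, and for $|t|\le\ell$ and $m\ge n/2$, Lemma 2.3(a) holds with $\Gamma=C\ell^{1/4}$.

**Theorem 3.11.** *If $f(x)=\sin(x)/x$ and the $X_n$ are separated, then $\hat\ell_{\mathsf{CV}}\asymp\sqrt{\log n}$.*

*Proof.* The lower bound is proved in [14]. Let $\ell\le n^{2/3}$ be admissible and larger than a suitable constant. Comparing coefficients in $(x_0+\ell z)g(z)=\sin(x_0+\ell z)e^{z^2/2}$ gives
$$\ell\sqrt k\,a_{k-1}+x_0a_k=u_k,\qquad\text{where }u_k=\psi_k(\ell)\sin(x_0+k\pi/2).\tag{3.7}$$
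Let $m=n-5$ and $U=\max_{m\le k\le m+3}|u_k|$. The modulus of the sine in (3.7) depends only on the parity of $k$. By Lemma 2.3(a), $|u_k|\le\Gamma^{|k-m|+1}U$ for all $k$.

For one $k\in\{m,m+1\}$ the sine has modulus at least $1/\sqrt2$. For this $k$ we have $|\psi_k(\ell)|,|\psi_{k+2}(\ell)|\le\sqrt2\,U$, and then $|\psi_{k+1}(\ell)|\le C\sqrt n\,U$ by (2.9). Lemma 2.3(b) gives
$$U\ge cn^{-1}e^{c\min\{\ell^2,n\}}.\tag{3.8}$$

The sequence $(a_k)$ is bounded, so iterating (3.7) gives $|a_{k-1}|\le(\ell\sqrt k)^{-1}\sum_{j\ge0}\ell^{-j}|u_{k+j}|$. Using $\Gamma\le\ell/2$ and $\sqrt{m/k}\le2^{|k-m|}$, we obtain for all $k$
$$|a_k|\le\frac{(2\Gamma)^{|k-m|+2}\,U}{\ell\sqrt m}.$$
On the other hand, (3.7) shows that $|a_{m'}|\ge U/(2\ell\sqrt n)$ for some $m'\in[m-1,m+3]$. Thus $|a_k|\le C(2\Gamma)^{|k-m'|+5}|a_{m'}|$ for all $k$.

Apply Lemma 3.10 at $m'$, with $d=n-m'\in[2,6]$. The supremum there is at most $C\ell^{5/4-3d/4}|a_{m'}|<|a_{m'}|$. Hence $|a_{m'}|\le n^{36}$, and so $U\le n^{38}$. By (3.8), $\ell^2\le C\log n$. ∎

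The next theorem shows that Corollary 3.3 is sharp for bandlimited functions.

**Theorem 3.12.** *Let the $X_n$ be separated, let $0<q<1$, and put $\theta=q/(4-2q)$. Let $\xi_j$ be independent and uniform on $[-1,1]$, and put*
$$f(x)=\sum_{j\in\mathbb Z}\xi_je^{-|j|^q}\varphi(x-j).$$
*Then $f$ is bandlimited, $f(x)=O(e^{-|x|^q})$, and almost surely $\hat\ell_{\mathsf{CV}}\asymp n^\theta$.*

*Proof.* We have $|\hat f|\le C|\hat\varphi|$ with a deterministic $C$, and $f\ne0$ almost surely. The decay of $f$ follows from (2.10) and $|x|^q\le|j|^q+|x-j|^q$. Corollary 3.3 gives the lower bound.

Fix $\beta$ with $1/2<\beta<\min\{2/3,1/(2q)\}$, and let $\Lambda$ be a large constant. By Theorem 3.5, it suffices to exclude admissible lengthscales from the intervals $[L,L+1]$, for integers $L\in[\Lambda n^\theta,n^\beta]$. Fix a large $n$ and such an $L$. Let $\ell\in[L,L+2]$ and $\tau=\min\{L^2,n\}$, so that $\tau\ge n^{2\theta}$. Define
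$$\sigma_k^2=\int\hat\varphi(\omega)^2\psi_k(\ell\omega)^2\,d\omega,\qquad\Sigma^2=\sigma_{m-1}^2+\sigma_m^2+\sigma_{m+1}^2 .$$
For $n/2\le m\le n$, Lemma 2.3 and (2.8) give
$$\Sigma\ge e^{c_0\tau},\qquad|a_k|\le C\sigma_k\le C\Gamma^{|k-m|}\Sigma,\tag{3.9}$$
where $c_0>0$ depends only on $\varphi$. We take $m=n-d$ with $d=\lfloor c_0\tau/(12\log n)\rfloor$.

*Step 1: admissibility forces small coefficients.* Let $\ell$ be admissible. Since $180\Gamma/\ell\le n^{-\theta/2}$, Lemma 3.10 and (3.9) give
$$\max_{|k-m|\le2}|a_k|\le\max\big\{n^{6d+12},\ C\Gamma^2n^{-\theta(d-2)/2}\Sigma\big\}\le\eta\Sigma,\qquad\eta=e^{-c_1\tau},$$
where $c_1>0$ does not depend on $\Lambda$.

By (2.8), (2.9) and (3.9), the derivative of $a_k/\Sigma$ with respect to $\ell$ has modulus at most $C\sqrt n\,\Gamma^4\le n^2$ for $|k-m|\le2$. So if $[L,L+1]$ contains an admissible lengthscale, then
$$E=\Big\{\ell\in[L,L+2]:\max_{|k-m|\le2}|a_k|\le2\eta\Sigma\Big\}$$
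has Lebesgue measure at least $\eta/n^2$.

*Step 2: small coefficients are unlikely.* Fix $\ell$, and choose $k$ with $|k-m|\le1$ and $\sigma_k\ge\Sigma/\sqrt3$. Use Cramér's inequality $|\psi_k(t)|\le2e^{t^2/4}$ [1, 22.14.17] for $|t|\le1$, and (2.9) for $|t|>1$. This gives $\sigma_k^2\le C+2n(\sigma_{k-1}^2+\sigma_{k+1}^2)$. Hence $\sigma_{k'}\ge\Sigma/n$ for some $k'=k\pm1$.

Let $A_{kj}$ be the $k$th coefficient (2.2) of $\varphi(\cdot-j)$. By (2.8) and Parseval's identity,
$$\sum_jA_{kj}^2=\sigma_k^2,\qquad\sum_jA_{k'j}^2=\sigma_{k'}^2,\qquad\sum_jA_{kj}A_{k'j}=0.$$
The last sum vanishes because $\hat\varphi^2\psi_k(\ell\,\cdot)\psi_{k'}(\ell\,\cdot)$ is odd.

Put $J=3(L+2)\sqrt n+L^2\log^3n$. Cauchy's estimate on $|z|=\sqrt k$ and (2.10) give, for $|j|>J$,
$$|A_{kj}|\le Cn^{1/4}\exp\big(\ell^2/4-c|j|/\log^2|j|\big).$$
Thus $\sum_{|j|>J}A_{kj}^2\le1$, and likewise for $k'$. The rows $(A_{kj}/\sigma_k)_{|j|\le J}$ and $(A_{k'j}/\sigma_{k'})_{|j|\le J}$ therefore have Gram determinant at least $1/2$. By the Cauchy–Binet formula, one of their $2\times2$ minors has modulus at least $c/J$.

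Condition on all $\xi_j$ except the two in this minor. The vector $(a_k/\sigma_k,a_{k'}/\sigma_{k'})$ then has density at most $CJe^{2J^q}$, so
$$\mathbb P(\ell\in E)\le CnJ\eta^2e^{2J^q}.$$

*Step 3: summation.* By Fubini's theorem and Markov's inequality, $E$ has measure at least $\eta/n^2$ with probability at most $Cn^3J\eta e^{2J^q}$.

If $L\le\sqrt n$, then $(L\sqrt n)^q=L^2(n^\theta/L)^{2-q}\le\tau/\Lambda$, so $J^q\le C\tau/\Lambda+o(\tau)$. If $L>\sqrt n$, then $J^q=O(n^{2\beta q}\log^3n)=o(\tau)$. For large $\Lambda$, the probability is therefore at most $n^6\exp(-c_1n^{2\theta}/2)$. This is summable over $L\le n$ and $n$. The Borel–Cantelli lemma completes the proof. ∎

### 3.3. Power exponential Fourier transform

**Theorem 3.13.** *Let $\hat f(\omega)=\exp(-a|\omega|^\gamma)$ with $a>0$ and $\gamma>2$, and put $\theta=(\gamma-2)/(2\gamma)$. For arbitrary $X_n$ we have $\hat\ell_{\mathsf{CV}}\gtrsim n^\theta$. For separated $X_n$ we have $\hat\ell_{\mathsf{CV}}\asymp n^\theta$ and $\hat\ell_{\mathsf{ML}}\asymp(\log n)^\theta$.*

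*Proof.* Put $\rho=\gamma/(\gamma-1)$, so that $\theta=1/\rho-1/2=1/2-1/\gamma$. The Fourier integral gives $|f(x+\mathrm iy)|\le Ce^{C|y|^\rho}$, and $f(\mathrm iy)\ge e^{cy^\rho}$ for large $y$. The claim about $\hat\ell_{\mathsf{ML}}$ follows from Proposition 3.7 and [14].

*Lower bound.* Write $f(z)=\sqrt{2/\pi}\int_0^\infty\cos(\omega z)e^{-a\omega^\gamma}d\omega$. For $|\arg z|\le\pi/(4\gamma)$, rotate the path to $\arg\omega=-\arg z$. On this path $\omega z$ is real and $\operatorname{Re}\omega^\gamma\ge|\omega|^\gamma/\sqrt2$. So $f$ is bounded in this sector, and by evenness in the opposite one.

Outside the two sectors, the points of the circle $|z|=\ell\sqrt N$ satisfy $|y|\ge c\ell\sqrt N$. There $C|y|^\rho\le y^2/\ell^2$, provided that $(c\ell\sqrt N)^{2-\rho}\ge C\ell^2$. This holds for $\ell=\eta N^\theta$ with $\eta$ small, and Theorem 3.1 applies.

*Upper bound.* Suppose that $\ell\ge\Lambda n^\theta$ is admissible, where $\Lambda\ge4$ is a large constant. Let $m\in[n/2,n)$ be even. By (2.8),
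$$\sqrt{2\pi}\,|G^{(m)}(0)|=\ell^{-m}\Big|\int e^{-a|\omega|^\gamma}\mathrm{He}_m(\ell\omega)\,d\omega\Big|.$$
We have $|\mathrm{He}_m(t)|\le(2\sqrt m)^m$ for $|t|\le2\sqrt m$, and $\mathrm{He}_m>0$ elsewhere. On $[m^{1/\gamma},2m^{1/\gamma}]$ we have $\ell\omega\ge4\sqrt m$, so $\mathrm{He}_m(\ell\omega)\ge(\ell\omega/2)^m$. Hence
$$\sqrt{2\pi}\,|G^{(m)}(0)|\ge m^{m/\gamma}\Big[\big(e^{-a2^\gamma}/2\big)^m-C(2/\Lambda)^m\Big].$$
For large $\Lambda$ this gives $|G^{(m)}(0)|\ge e^{-C_1n}n^{m/\gamma}$.

On $|z|\le2n^{1/\rho}$ we have $|G|\le e^{Cn}$. Cauchy's estimate then gives $|G^{(m)}(z)|\le e^{C_2n}n^{m/\gamma}$ for $|z|\le\sqrt n$.

Put $d=n-m$. By Rolle's theorem, $(G-S)^{(m)}$ has at least $d$ zeros in $[-1,1]$. Its modulus at $0$ is therefore at most $(\sqrt n-1)^{-d}$ times its maximum modulus on $|z|=\sqrt n$. With Lemma 3.4 we obtain
$$e^{-C_1n}n^{m/\gamma}\le n^{-d/3}e^{C_2n}n^{m/\gamma}+e^{Cn}n^{n/2}\ell^{-(n-2d)}.$$
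Choose $d=3(C_1+C_2+1)n/\log n+O(1)$ with $m$ even. The first term on the right is then at most half of the left side. Since $n^d=e^{O(n)}$, it follows that
$$\ell^{\,n-2d}\le e^{Cn}n^{n/2-m/\gamma}\le e^{Cn}n^{\theta(n-2d)}.$$
Thus $\ell\le Cn^\theta$. ∎

This completes the proof of Theorem 1.1.

## 4. Discussion

For separated points, all non-zero bandlimited functions share one ML rate. Their CV rates range from $\sqrt{\log n}$ to $n^{1/2-o(1)}$, and each stretched exponential decay class in Theorem 3.12 has its own sharp exponent. Theorem 3.8 shows that knowing exactly which spaces $\mathcal H_\ell$ contain $f$ does not even ensure that the CV estimator stays bounded when the ML estimator converges.

Several questions remain. The limiting exponent $1/2$ is sharp, but we have not shown that the summability condition in Theorem 3.9 is necessary. We have not proved that Corollary 3.3 is sharp for finite $\gamma$, nor identified the constants in our rates. All our results concern one dimension, noiseless data and a fixed prior variance.
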